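# The Price of One Policy in Stochastic Reachability Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) asks one policy to stay safe on the largest feasible set, to maximize return there, and to minimize the worst constraint violation everywhere else. Under deterministic dynamics these goals are compatible. We study how far this extends to finite acyclic MDPs with random transitions, taking the safety value to be the expected worst violation. Let $K$ be the number of distinct violation magnitudes. We construct MDPs with $O(K^3)$ states in which every Markov policy has a safety value more than $\ln(K+1)$ times the value attainable with memory. Approximating the best *Markov* policy within $\ln(K+1)$ is NP-hard. Conversely, given the model and the initial distribution, a polynomial-time algorithm finds a Markov policy that meets the first two goals exactly and the third within a factor $O(\log^2K/\log\log K)$. The price of one policy is therefore unbounded but polylogarithmic. In comparison, the greedy policy of the safety Bellman equation has worst-case factor exactly $K$.

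## 1. Introduction

The severity of a safety failure is often set by its worst moment. RCRL (Yu et al., 2022) accordingly scores a trajectory by its largest constraint violation. It optimizes return from states where violation can be avoided, and minimizes the largest violation from all other states. A single state-feedback policy serves both purposes, with no switching to a back-up controller.

This design relies on deterministic dynamics, where the safety Bellman equation yields a policy that is safest from all states at once. With random transitions, the safest action depends on the past. Suppose a vehicle can either scrape a curb or swerve, and swerving carries a small risk of a severe collision. If the vehicle has already scraped a curb, another scrape does not change its worst violation, so it should not swerve. If it has not, swerving may be better. A state-feedback policy must treat the two cases alike.

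Storing the running maximum in the state is a known remedy. This paper asks how much is lost without it, and whether the best state-feedback policy can be found efficiently. All results concern finite acyclic MDPs with at most $K$ distinct positive violation values, and measure safety by the expected worst violation. The contributions are as follows.

- **Lower bound.** Every Markov policy, deterministic or randomized, can be worse than the optimum with memory by the factor $1+\frac12+\dots+\frac1K$. The examples have $O(K^3)$ states, so the loss is also $\Omega(\log|\mathcal S|)$.
- **Hardness.** For each $K\ge2$, approximating the best Markov policy within $\ln(K+1)$ is NP-hard. For unrestricted $K$, the same holds for a factor $\Omega(\log|\mathcal S|)$.
- **Upper bound.** From the model and the initial distribution, we compute in polynomial time a Markov policy within $O(\log^2K/\log\log K)$ of the optimum with memory. It keeps the largest feasible set and the optimal safe return. By contrast, no deterministic Markov policy chosen without regard to the initial distribution can guarantee a factor below $K$.

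The lower and upper bounds do not match. A nearly quadratic gap between them remains open.

## 2. Related Work

**Reachability constraints in RL.** Fisac et al. (2019) brought the safety Bellman equation into RL, and Yu et al. (2022) combined it with return maximization. Ganai et al. (2023) point out that RCRL is restricted to deterministic systems. Their stochastic extension uses the probability of any violation, which is the case $K=1$ of our safety value, and minimizes a cumulative cost outside the feasible set. Mukhopadhyay et al. (2026) exhibit a duality gap for peak-cost constraints. These works do not bound the loss from using a Markov policy when violations differ in size.

**Memory and non-additive objectives.** Augmenting the state with a running maximum is standard (Veviurko et al., 2024; Zhao et al., 2024). Markov policies are known to be suboptimal in several related models. McMahan and Zhu (2024) show this for anytime constraints. Poiani et al. (2026) prove a constant-factor gap for the best of several returns. Gan and Mandal (2026) prove suboptimality, and NP-hardness at some constant accuracy, when all expected continuation costs are constrained. For the expected worst violation, we know of no earlier lower bound that grows with the instance and no earlier guarantee polylogarithmic in $K$.

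**Borrowed techniques.** The geometric weights in our examples come from the ski-rental problem (Karlin et al., 1994). Bounding a hitting probability by the drift of a barrier function goes back to Kushner (1967); see also Prajna et al. (2007). Our choice of prices adapts the region-growing argument of Leighton and Rao (1999). One step of the analysis uses an agent that replans at every state, in the spirit of Strotz (1955). The gap between the safety Bellman equation and an expected maximum is related to prophet inequalities (Hill and Kertz, 1983).

## 3. When Reachability Meets Random Transitions

### 3.1. Notation

We consider a finite MDP with states $\mathcal S$, finite action sets, transition probabilities $P(\cdot\mid s,a)$, rewards $r$, and initial distribution $d_0$. For a function $u$ on states, write $Pu(s,a)=\sum_{s'}P(s'\mid s,a)u(s')$. Let $[x]_+=\max\{x,0\}$. Algorithms receive the model explicitly, with rational entries.

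**Assumption 3.1 (Acyclic MDP).** The graph of possible transitions has no cycle, and every trajectory ends in a terminal state $\bot$.

This assumption holds throughout. It corresponds to the bounded hitting time in Assumption 5.1 of Yu et al. (2022), and it covers every finite-horizon problem whose state includes the time step.

The *violation* $h(s)\ge0$ is the positive part of the state constraint, with $h(\bot)=0$. Its distinct positive values are called *levels*. There are at most $K$ of them, the smallest being $h_{\min}$ and the largest $h_{\max}$. The *peak* of a trajectory is $H=\max_t h(s_t)$.

A *Markov policy* $\pi$ chooses actions from the current state. A *plan* $\alpha$ may use the whole history. No state is visited twice, so a randomized Markov policy is a mixture of deterministic ones. Lower bounds for a fixed $d_0$ therefore extend from deterministic to randomized Markov policies.

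### 3.2. Definition of the Safety Value

**Definition 3.2 (Safety value and feasible sets).** For a plan $\alpha$, let

$$V_h^\alpha(s)=\mathbb E^\alpha[H\mid s_0=s],\qquad V_h^*(s)=\min_\alpha V_h^\alpha(s).$$

The feasible set of $\alpha$ is $\mathcal S_f^\alpha=\{s:V_h^\alpha(s)=0\}$. The largest feasible set is $\mathcal S_f=\{s:V_h^*(s)=0\}$.

Feasibility thus means persistent safety with probability one. For deterministic dynamics and policies, $V_h^\pi$ is the positive part of the safety value of Yu et al. (2022).

### 3.3. Limits of the Safety Bellman Equation

The direct stochastic version of the safety Bellman equation is

$$V_B(s)=\max\Big\{h(s),\ \min_a PV_B(s,a)\Big\},\qquad V_B(\bot)=0.$$

Let $\pi_B$ be a deterministic policy that takes a minimizing action at every state.

**Theorem 3.3 (Statewise guarantee).**

1. For every state $s$, $V_h^{\pi_B}(s)\le K\,V_h^*(s)$.
2. For every $K\ge1$ and $\varepsilon>0$, there is an MDP with at most $K$ levels in which every deterministic Markov policy $\pi$ has a state $s$ with $V_h^*(s)>0$ and $V_h^\pi(s)\ge(K-\varepsilon)V_h^*(s)$.

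*Proof.* See Appendix A.1.

Thus $\pi_B$ has the best possible guarantee among deterministic Markov policies that must serve every initial state. RCRL, however, averages over a given $d_0$. We show next that this permits an exponential improvement.

## 4. One Policy for Stochastic RCRL

### 4.1. Problem Statement

With Definition 3.2, and with $V^\pi$ denoting the expected discounted return, the problem of Yu et al. (2022) reads

$$
\begin{aligned}
\max_\pi\quad&\mathbb E_{s\sim d_0}\big[V^\pi(s)\mathbb 1_{s\in\mathcal S_f}-V_h^\pi(s)\mathbb 1_{s\notin\mathcal S_f}\big]\\
\text{subject to}\quad&V_h^\pi(s)=0\quad\text{for all }s\in\mathcal S_f\text{ with }d_0(s)>0.
\end{aligned}\tag{RCRL}
$$

Inside $\mathcal S_f$ this is an ordinary MDP over the actions whose successors all lie in $\mathcal S_f$. The difficulty is in the safety term

$$J_h(\pi)=\mathbb E_{s\sim d_0}V_h^\pi(s),\qquad J_h^*=\mathbb E_{s\sim d_0}V_h^*(s).$$

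The *price of one policy* is the ratio $\min_\pi J_h(\pi)/J_h^*$, where the minimum is over Markov policies.

Our algorithm treats the more general objective $\mathbb E[C+H]$, where $C=\sum_t c(s_t,a_t)$ for a running cost $c\ge0$. Expectations start from $d_0$ unless another start is specified.

**Remark 4.1 (Surrogate Lagrangian).** The general objective includes the capped surrogate Lagrangian of RCRL when the state contains the time step $t$ and episodes start at $t=0$. Let $V^*$ and $Q^*$ be the unconstrained optimal values. Take $c(s,a)=\gamma^t(V^*(s)-Q^*(s,a))$ and multiply $h$ by the cap $\lambda_{\max}$. The objective becomes $\mathbb E_{d_0}[-V^\pi+\lambda_{\max}V_h^\pi]$ plus the constant $\mathbb E_{d_0}V^*$.

### 4.2. Barrier-based Algorithm

The algorithm replaces the levels by running costs, one at a time from the highest down. When no level remains, the objective is additive and has a Markov minimizer.

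A *barrier* for a set $D\subseteq\mathcal S\setminus\{\bot\}$ is a function $b:\mathcal S\to[0,1]$ with $b=1$ on $D$ and $b(\bot)=0$. Its *drift cost* is

$$\Delta_b(s,a)=[\,b(s)-Pb(s,a)\,]_+.$$

Let $I_D$ indicate that the trajectory visits $D$.

**Lemma 4.2 (Drift bound).** For every barrier $b$ for $D$ and every plan,

$$\mathbb E[I_D]\le\mathbb E\sum_t\Delta_b(s_t,a_t).$$

*Proof.* See Appendix A.2.

A poorly chosen barrier can overcharge heavily. Moreover, the cost created for one level becomes part of the running cost for all lower levels. Even a constant-factor loss on the running cost would compound $K$ times. The next proposition makes that loss exponentially small, in exchange for a linear increase in the price of the level being removed.

**Proposition 4.3 (Removing one level).** Fix a running cost $c\ge0$, a set $D\subseteq\mathcal S\setminus\{\bot\}$, a weight $w>0$, and a function $\Pi$ of the trajectory with values in $[0,G]$. Put $\sigma=4(w+G)$. For $W\ge0$, define

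$$
u_W(s)=\min_\alpha\mathbb E^\alpha[C+WI_D\mid s_0=s],\qquad
f(W)=\min_\alpha\mathbb E^\alpha[C+\Pi+WI_D].
$$

Given an integer $n\ge1$, choose $W\in\{\sigma,2\sigma,\dots,n\sigma\}$ to minimize $2f(W)-f(W-\sigma)$. Then

$$b=\Big[\frac{2(u_W-u_{W-\sigma})}{\sigma}-1\Big]_+$$

is a barrier for $D$, and

$$\min_\alpha\mathbb E^\alpha\Big[C+w\sum_t\Delta_b(s_t,a_t)+\Pi\Big]\le\frac{f(n\sigma)}{1-2^{-n}}.$$

*Proof.* See Appendix A.3.

The barrier is positive only where the optimal value is sensitive to the price $W$. If a good plan often visits such states, then lowering the price saves a comparable amount. Among $n$ candidate prices, one must have savings that cover almost all of the drift cost.

**Algorithm 1 (Level removal).** The input is the MDP, $d_0$, $c$, and an integer $n\ge1$. Let $m=\lceil\log_2(8n+2)\rceil$. For each offset $j\in\{0,\dots,m-1\}$, do the following.

1. Round each positive $h(s)$ up to the nearest number $2^{j+mi}$ with $i\in\mathbb Z$. Call the result $\tilde h$, with levels $w_1<\dots<w_L$. Let $D_k=\{s:\tilde h(s)\ge w_k\}$.
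2. Set $G_0=0$ and $G_k=G_{k-1}+4n(w_k+G_{k-1})$. Define $\Pi_k=\sum_{i=1}^k(G_i-G_{i-1})I_{D_i}$, with $\Pi_0=0$.
3. Set $c_L=c$. For $k=L,\dots,1$, obtain $b_k$ from Proposition 4.3 with $(c,D,w,\Pi,G)=(c_k,D_k,w_k,\Pi_{k-1},G_{k-1})$, and set $c_{k-1}=c_k+w_k\Delta_{b_k}$.
4. By backward induction, find a deterministic Markov policy minimizing $\mathbb E\sum_t c_0(s_t,a_t)$.

Return the policy whose value in step 4 is smallest over the offsets.

## 5. Approximation Analysis

**Theorem 5.1 (Upper bound).** Let $0<\delta\le1$, and set

$$\bar K=\min\Big\{K,\ 2+\log_2\frac{h_{\max}}{h_{\min}}\Big\},\qquad n=\Big\lceil\log_2\frac{2\bar K}{\delta}\Big\rceil,\qquad\kappa=\frac{320\,n^2}{\log_2(8n)}.$$

Under Assumption 3.1, Algorithm 1 runs in time polynomial in the input size and $\log(1/\delta)$. It returns a deterministic Markov policy $\pi$ with

$$\mathbb E^\pi[C+H]\le(1+\delta)\min_\alpha\mathbb E^\alpha[C+\kappa H].$$

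*Proof.* See Appendix A.4.

The polylogarithmic factor multiplies only the peak of the comparison plan. Its running cost is multiplied by $1+\delta$.

**Corollary 5.2 (Stochastic RCRL).** Under Assumption 3.1, given the model and $d_0$, one can compute in polynomial time a deterministic Markov policy $\pi$ with three properties.

1. Its feasible set is the largest one: $\mathcal S_f^\pi=\mathcal S_f$.
2. From each state in $\mathcal S_f$, it maximizes return among all plans that are safe with probability one.
3. It satisfies $J_h(\pi)\le2\kappa J_h^*$, where $\kappa$ is taken at $\delta=1$. For $K\ge3$, this factor is $O(\log^2K/\log\log K)$.

*Proof.* See Appendix A.5.

## 6. Lower Bounds

This section addresses two questions.

- Can the factor in Corollary 5.2 be replaced by a constant?
- Can an efficient algorithm at least come within a constant of the best Markov policy?

Both answers are negative, the second unless $\mathrm P=\mathrm{NP}$. All rewards in the examples are zero, so the objective of (RCRL) is exactly $-J_h$.

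### 6.1. Ladders: Comparison to Policies with Memory

A *ladder* of height $\eta$ has rungs $v_1,\dots,v_{N+1}$, each with $h=0$, and we put $v_0=\bot$. The available actions are:

- **Descend**, at every rung. From $v_j$, the agent passes through a hazard state $v_j'$ with $h(v_j')=\eta$ and arrives at $v_{j-1}$.
- **Exit**, at $v_j$ for $j\le N$. With a small probability proportional to $j$, the agent enters another MDP with larger violations. Otherwise it moves to $\bot$.

In our examples, an agent that enters at a rung $j\le N$ prefers to exit at once. An agent that has already passed a hazard prefers to descend to the bottom. Chaining ladders of different heights makes the losses from this conflict accumulate.

**Theorem 6.1 (Price of one policy).** Let $\rho_K=\sum_{i=1}^K1/i$, so that $\rho_K>\ln(K+1)$. For every $K\ge1$, there is an acyclic MDP $M_K$ with $K$ levels, $O(K^3)$ states, and at most two actions per state, such that $J_h^*>0$ and

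$$J_h(\pi)\ge\rho_KJ_h^*\qquad\text{for every Markov policy }\pi.$$

Its levels satisfy $\log(h_{\max}/h_{\min})=O(K\log K)$.

*Proof.* See Appendix A.6.

Let $x$ be any one of $K$, $|\mathcal S|$, and $\log(h_{\max}/h_{\min})$. Theorems 5.1 and 6.1 place the worst-case price of one policy between $\Omega(\log x)$ and $O(\log^2x/\log\log x)$.

### 6.2. Hardness: Comparison to the Best Markov Policy

The good plan in $M_K$ needs only one bit of memory, namely whether a violation has occurred. We place a gadget before each rung that can carry this bit reliably if and only if a given set system can be split.

**Theorem 6.2 (Hardness of approximation).** For each fixed $K\ge2$, it is NP-hard to approximate $\min_\pi J_h(\pi)$ over Markov policies within a factor $\ln(K+1)$. This holds for acyclic MDPs with $K$ levels and at most three actions per state. When $K$ is unrestricted, approximation within $\epsilon_0\ln|\mathcal S|$ is NP-hard for an absolute constant $\epsilon_0>0$.

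*Proof.* See Appendix A.7.

**Remark 6.3 (Time-dependent policies).** Observing the time step does not remove either lower bound. One can insert safe single-action states so that all paths to a given state have the same length. This increases the size only polynomially.

## 7. Concluding Remarks

In finite acyclic MDPs, the largest feasible set and the optimal return on it remain attainable by one policy under random transitions. Exact minimization of the expected worst violation does not. In the worst case it costs at least a logarithmic factor, and a logarithmic loss relative to the best Markov policy is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$. A cumulative cost built from barrier drifts keeps the loss polylogarithmic.

Two limitations remain. First, we have not determined the exact order of the price between $\log K$ and $\log^2K/\log\log K$. The extra factor in the upper bound comes from rounding the levels until they are well separated. Second, Algorithm 1 uses the transition model, and we make no claim about learning its barriers from samples.

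## A. Proofs

### A.1. Proof of Theorem 3.3

**Upper bound.** Let $H'$ be the peak from the next state onward. Every plan satisfies $\mathbb E\max\{h(s),H'\}\ge\max\{h(s),\mathbb EH'\}$. Backward induction therefore gives $V_B\le V_h^*$.

Under $\pi_B$, the process $V_B(s_t)$ is a nonnegative supermartingale that dominates $h(s_t)$. The maximal inequality gives $\Pr(H\ge y\mid s_0=s)\le V_B(s)/y$ for $y>0$. Write the levels as $h_1<h_2<\cdots$ and put $h_0=0$. Then

$$V_h^{\pi_B}(s)=\sum_k(h_k-h_{k-1})\Pr(H\ge h_k\mid s_0=s)\le K\,V_B(s).$$

**Lower bound.** Say that an MDP *forces* $R$ if every deterministic Markov policy has a state with $V_h^*(s)>0$ and $V_h^\pi(s)\ge R\,V_h^*(s)$. A single violating state followed by $\bot$ forces $1$.

Suppose an MDP forces $R$, and take an integer $N\ge R+1$. Choose $\eta>0$ with $\eta\le V_h^*(s)/N$ whenever $V_h^*(s)>0$. For each such state $s$, add a separate ladder of height $\eta$, as defined in Section 6.1. Its exit at $v_j$ leads to $s$ with probability

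$$\frac{j\eta}{NV_h^*(s)}\le\frac1N,$$

and to $\bot$ otherwise. This adds at most one level. Exiting at once or descending to the bottom shows that $0<V_h^*(v_j)\le\eta\min\{j/N,1\}$.

Fix a deterministic Markov policy $\pi$. Take an old state $s$ at which its ratio is at least $R$. In the ladder for $s$, let $j\le N+1$ be the lowest rung where $\pi$ descends. From $v_j$, the policy passes one hazard and then exits at $v_{j-1}$, or terminates if $j=1$. Hence

$$V_h^\pi(v_j)\ge\eta\Big(1-\frac1N\Big)+\frac{R\eta(j-1)}{N}.$$

For $j\le N$, the ratio at $v_j$ is at least

$$R+\frac{N-1-R}{j}\ge R+1-\frac{R+1}{N}.$$

For $j=N+1$, it is at least $R+1-1/N$. So the new MDP forces $R+1-(R+1)/N$. Repeating this step $K-1$ times with large $N$ proves the claim. ∎

### A.2. Proof of Lemma 4.2

Let $\tau$ be the first time in $D$, with $\tau=\infty$ if there is none. Since $b=1$ on $D$ and $b(\bot)=0$,

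$$I_D=\sum_t\mathbb 1_{\tau\le t}\big(b(s_t)-b(s_{t+1})\big),$$

where the sum runs over the steps before termination. Condition the $t$-th term on the history through $a_t$. It becomes $\mathbb 1_{\tau\le t}\,(b(s_t)-Pb(s_t,a_t))$, which is at most $\Delta_b(s_t,a_t)$. ∎

### A.3. Proof of Proposition 4.3

Fix any $W\ge\sigma$. Put

$$q=\frac{u_W-u_{W-\sigma}}{\sigma},\qquad b=[2q-1]_+.$$

Raising the price by $\sigma$ raises the cost of each plan by an amount in $[0,\sigma]$, so $0\le q\le1$. For every price $W'\ge0$, we have $u_{W'}(\bot)=0$ and

$$
u_{W'}(s)=
\begin{cases}
W'+u_0(s),&s\in D,\\
\min_a\{c(s,a)+Pu_{W'}(s,a)\},&s\notin D\cup\{\bot\}.
\end{cases}
$$

Thus $q=1$ on $D$ and $q(\bot)=0$, so $b$ is a barrier for $D$.

**Step 1: a policy with small drift cost.** Define a Markov policy $\nu$ as follows. Outside $D$, it takes an action attaining the minimum for $u_W$. On $D$, it takes an action that is optimal for the additive value $u_0$. We claim that, for $a=\nu(s)$,

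$$c(s,a)+Pu_W(s,a)\le u_W(s),\qquad Pq(s,a)\le q(s).\tag{1}$$

Outside $D$, the first relation holds with equality. Subtracting $c(s,a)+Pu_{W-\sigma}(s,a)\ge u_{W-\sigma}(s)$ gives the second. On $D$, the first follows from $u_W\le u_0+W$, and the second from $q(s)=1$.

The map $y\mapsto[2y-1]_+$ is convex, nondecreasing and 2-Lipschitz. Jensen's inequality and (1) give

$$\Delta_b(s,\nu(s))\le2\big(q(s)-Pq(s,\nu(s))\big).$$

Summing along a trajectory from any state $s$ yields

$$\mathbb E^\nu\Big[C+w\sum_t\Delta_b\ \Big|\ s_0=s\Big]\le u_W(s)+2w.\tag{2}$$

**Step 2: stopping an optimal plan.** Let $\alpha$ attain $f(W)$. Let $\tau$ be the first time with $q(s_t)>1/2$, and let $p=\Pr^\alpha(\tau<\infty)$. Before $\tau$ we have $b(s_t)=0$, so the trajectory avoids $D$ and incurs no drift cost.

Let $C_{<\tau}$ be the running cost before $\tau$, and define

$$X=\mathbb E^\alpha\big[C_{<\tau}+\Pi\,\mathbb 1_{\tau=\infty}+u_W(s_\tau)\mathbb 1_{\tau<\infty}\big].$$

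Given the history up to a finite $\tau$, the remaining expected value of $C+WI_D$ is at least $u_W(s_\tau)$. Since $\Pi\ge0$, it follows that $X\le f(W)$.

**Step 3: two continuations.** First, follow $\alpha$ until $\tau$ and then follow $\nu$. By (2) and $\Pi\le G$,

$$\min_{\alpha'}\mathbb E^{\alpha'}\Big[C+w\sum_t\Delta_b+\Pi\Big]\le X+(2w+G)p.\tag{3}$$

Second, follow $\alpha$ until $\tau$ and then follow a plan attaining $u_{W-\sigma}(s_\tau)$. The definition of $\tau$ gives $u_{W-\sigma}(s_\tau)\le u_W(s_\tau)-\sigma/2$. Hence

$$f(W-\sigma)\le X-\Big(\frac\sigma2-G\Big)p=X-(2w+G)p.\tag{4}$$

Adding (3) and (4) and using $X\le f(W)$, we obtain

$$\min_{\alpha'}\mathbb E^{\alpha'}\Big[C+w\sum_t\Delta_b+\Pi\Big]\le2f(W)-f(W-\sigma).\tag{5}$$

**Step 4: choosing the price.** The weighted sum of the right side of (5) over the candidate prices telescopes:

$$\sum_{i=1}^n2^{i-1}\big(2f(i\sigma)-f((i-1)\sigma)\big)=2^nf(n\sigma)-f(0)\le2^nf(n\sigma).$$

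The weights sum to $2^n-1$. The minimizing price therefore makes (5) at most $f(n\sigma)/(1-2^{-n})$. ∎

### A.4. Proof of Theorem 5.1

Fix an offset $j$. The rounded violation depends only on $\lceil\log_2h\rceil$, so $L\le\bar K$.

**Prices.** Consecutive rounded levels satisfy $w_k\ge2^mw_{k-1}\ge(8n+2)w_{k-1}$. Since $G_k=(4n+1)G_{k-1}+4nw_k$, induction gives $G_k\le8nw_k$. The sets $D_k$ are nested. Consequently $0\le\Pi_k\le G_k$ and $\Pi_L\le8n\tilde H$, where $\tilde H=\max_t\tilde h(s_t)$.

**Removing the levels.** Define

$$O_k=\min_\alpha\mathbb E^\alpha\Big[\sum_tc_k(s_t,a_t)+\Pi_k\Big].$$

In the application of Proposition 4.3 to level $k$, we have $n\sigma=G_k-G_{k-1}$. Thus $\Pi_{k-1}+n\sigma I_{D_k}=\Pi_k$ and $f(n\sigma)=O_k$. The proposition gives $O_{k-1}\le O_k/(1-2^{-n})$.

Since $L2^{-n}\le\delta/2$, Bernoulli's inequality yields

$$O_0\le\frac{O_L}{1-\delta/2}\le(1+\delta)\min_\alpha\mathbb E^\alpha[C+8n\tilde H].\tag{6}$$

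The problem defining $O_0$ is additive, so the Markov policy $\pi$ from step 4 attains it. By Lemma 4.2,

$$\mathbb E^\pi[C+H]\le\mathbb E^\pi\Big[C+\sum_kw_kI_{D_k}\Big]\le\mathbb E^\pi\sum_tc_0(s_t,a_t)=O_0.\tag{7}$$

**Averaging the offsets.** As $j$ varies, a number $y>0$ is rounded to each of the values $2^{\lceil\log_2y\rceil+i}$, $0\le i<m$, exactly once. Since $2^m\le20n$, their mean is at most

$$\frac{2y\cdot2^m}{m}\le\frac{40n}{\log_2(8n)}\,y.$$

Rounding is monotone, so $\tilde H$ is the rounded value of $H$. For every plan $\alpha$, (6) therefore bounds the mean of $O_0$ over the offsets by $(1+\delta)\mathbb E^\alpha[C+\kappa H]$. The algorithm selects the smallest $O_0$, and (7) gives the stated bound.

**Running time.** Each $u_W$ is computed by backward induction on $\mathcal S$. Each $f(W)$ is computed by backward induction on pairs consisting of a state and the highest rounded level seen so far. There are $O(mLn)$ such computations.

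For the bit complexity, let $Q$ be a common denominator of the transition probabilities. A common denominator for $c_{k-1}$ is obtained from one for $c_k$ by multiplying by $Q^{|\mathcal S|+1}$ and by a bounded number of numerators and denominators of $\sigma$ and $w_k$. Each level thus adds only polynomially many bits. The magnitudes are bounded because $0\le\Delta_b\le1$. ∎

### A.5. Proof of Corollary 5.2

The terminal state lies in $\mathcal S_f$. Any other state lies in $\mathcal S_f$ exactly when $h(s)=0$ and some action has all its possible successors in $\mathcal S_f$. So $\mathcal S_f$ is computable by backward induction.

A plan started in $\mathcal S_f$ is safe with probability one exactly when it almost surely uses only such actions. Backward induction over these actions gives a Markov policy that maximizes the safe return from every state of $\mathcal S_f$.

Run Algorithm 1 with $c=0$ and $\delta=1$, and replace its actions on $\mathcal S_f$ by this safe policy. Properties 1 and 2 follow. Trajectories are unchanged until they enter $\mathcal S_f$, and they have no violations afterward. The replacement therefore cannot increase $J_h$, and Theorem 5.1 gives property 3. ∎

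### A.6. Proof of Theorem 6.1

**Lemma A.1.** Let $Y$ be geometric on $\{1,2,\dots\}$ with mean $\mu$, and let $Z$ be a finite set of positive integers. Let $z(y)$ be the largest element of $Z\cup\{0\}$ below $y$. Define $\Lambda(y)=y$ for $y\in Z$, and $\Lambda(y)=\mu+z(y)$ otherwise. Then $\mathbb E\Lambda(Y)\ge\mu$.

*Proof.* Let $a<a'$ be consecutive elements of $Z\cup\{0,\infty\}$. Memorylessness gives $\mathbb E[Y\mid Y>a]=a+\mu$. For finite $a'$, it also gives $\mathbb E[Y\mid Y\ge a']=a'-1+\mu$. Therefore

$$\mathbb E\big[(\mu+a-Y)\mathbb 1_{a<Y<a'}\big]=(a'-1-a)\Pr(Y\ge a')\ge0.$$

For $a'=\infty$, the left side is zero. Summing over the gaps gives $\mathbb E[\Lambda(Y)-Y]\ge0$. ∎

We construct $M_K$ together with a rational number $A_K>0$ such that:

- **(a)** the plan that exits whenever an exit is available and no violation has occurred, and otherwise descends, has value $A_K$;
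- **(b)** every Markov policy has value at least $\rho_KA_K$.

Let $M_1$ consist of an initial state with $h=1$ followed by $\bot$, and put $A_1=1$.

**Construction.** Given $M_K$, set

$$\rho=\rho_K,\qquad N=25(K+1)^2,\qquad\eta=\frac{A_K}{N},\qquad\mu=\frac N\rho,\qquad\zeta=\Big(1-\frac\rho N\Big)^N.$$

To form $M_{K+1}$, add one ladder of height $\eta$ with $N+1$ rungs. With probability $j/N^2$, the exit at $v_j$ enters $M_K$ according to its initial distribution. Otherwise it leads to $\bot$. The new initial state is $v_{\min\{Y,N+1\}}$, where $Y$ is geometric with mean $\mu$. Note that $\Pr(Y>N)=\zeta$.

**Property (a).** From $v_j$ with $j\le N$, the plan exits at once and has value $(j/N^2)A_K=\eta j/N$. From $v_{N+1}$, it descends to the bottom and has value $\eta$. Since $\mathbb E[Y\mathbb 1_{Y\le N}]=\mu-\zeta(N+\mu)$, its overall value is

$$A_{K+1}=\frac{\eta(1-\zeta)}{\rho}.\tag{8}$$

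**Property (b).** Fix a deterministic Markov policy, and let $Z\subseteq\{1,\dots,N\}$ be the rungs of the new ladder where it exits. Its behavior inside $M_K$ does not depend on which exit was used. Conditional on entering $M_K$, its expected peak there is at least $\rho A_K$.

For $j\in Z$, the value from $v_j$ is thus at least $(j/N^2)\rho A_K=\eta j/\mu$.

For $j\notin Z$, the policy passes a hazard and exits at rung $z(j)$, or terminates if $z(j)=0$. It enters $M_K$ with probability $z(j)/N^2\le1/N$, and otherwise its peak is $\eta$. Its value is at least $\eta(1-1/N)+\eta z(j)/\mu$.

In both cases the value is at least $\eta(1-1/N)\Lambda(j)/\mu$. The function $\Lambda$ is constant on $\{N+1,N+2,\dots\}$, so Lemma A.1 gives

$$J_h(\pi)\ge\eta(1-1/N).\tag{9}$$

By (8) and (9), it remains to show $(1-1/N)\rho\ge(1-\zeta)\rho_{K+1}$. This is equivalent to

$$(K+1)\,\zeta\,\rho_{K+1}\ge1+\frac{(K+1)\rho}{N}.\tag{10}$$

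The right side is at most $1.04$. For the left side,

$$e^\rho\zeta\ge\Big(1-\frac{\rho^2}{N^2}\Big)^N\ge1-\frac{\rho^2}{N}\ge0.96.$$

Moreover, $(K+1)e^{-\rho_K}\rho_{K+1}\ge1.1$ for every $K$:

- For $K=1$ and $K=2$, the values are $3/e$ and $5.5e^{-3/2}$.
- For $K\ge3$, we have $\rho_{K+1}\ge25/12$. Also $(K+1)e^{-\rho_K}>0.56$, because $\rho_K-\ln(K+1)$ increases to Euler's constant.

The left side of (10) is therefore at least $1.1\times0.96>1.04$. This proves (b).

**Remaining claims.** By induction, every plan from every rung has a violation with positive probability. Hence $0<J_h^*\le A_K$, and (b) gives the stated ratio.

Step $K$ adds $O(K^2)$ states. By (8), $A_{K+1}\le\eta$, so each new level lies strictly below the earlier ones. Since $\zeta\le1/e$, consecutive levels differ by a factor $O(K^3)$. This gives the bounds on the size and on $h_{\max}/h_{\min}$. All numbers are rational, with bit length polynomial in $K$. ∎

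### A.7. Proof of Theorem 6.2

We reduce from SET SPLITTING. Its input is a family $\mathcal E$ of subsets of a finite set $\mathcal U$, each of size two or three. The question is whether some coloring $\chi:\mathcal U\to\{0,1\}$ gives every member of $\mathcal E$ both colors. This problem is NP-complete (Garey and Johnson, 1979, problem SP4).

**Construction.** Let $R=O(K^3)$ be the number of rungs of $M_K$ that have an exit, and let $\ell=|\mathcal E|\,\lceil\log_2(4KR)\rceil$. Replace each such rung by its own *block* of $\ell$ stages. All new states have $h=0$. Stage $i$ consists of three moves.

1. At state $(i,\beta)$, where $\beta\in\{0,1\}$, the environment draws $E\in\mathcal E$ uniformly and moves to $(i,\beta,E)$.
2. The agent chooses an element $x\in E$ and moves to a state $[i,x]$, which records neither $\beta$ nor $E$.
3. The agent chooses a bit $\beta'$ and moves to $(i+1,\beta')$.

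The states $(\ell+1,0)$ and $(\ell+1,1)$ both offer the exit and descend actions of the original rung. A transition that entered the rung from a hazard state now enters its block at $(1,1)$. Every other entry, including initialization, goes to $(1,0)$.

The resulting MDP is acyclic. It has $K$ levels, at most three actions per state, and size polynomial in $K$, $|\mathcal U|$ and $|\mathcal E|$.

**If a splitting $\chi$ exists.** At $(i,\beta,E)$, choose $x\in E$ with $\chi(x)=\beta$. At $[i,x]$, choose $\beta'=\chi(x)$. Every block then preserves its entry bit. Exit at $(\ell+1,0)$ and descend at $(\ell+1,1)$. This Markov policy reproduces plan (a) of Appendix A.6, so

$$\min_\pi J_h(\pi)\le A_K.$$

**If no splitting exists.** Fix a deterministic Markov policy $\pi$. Each stage is visited at most once, so the sets for all stages of all blocks may be drawn independently in advance.

In a given stage, the choices of $\pi$ at the states $[i,x]$ define a coloring of $\mathcal U$. Some member of $\mathcal E$ is monochromatic under this coloring, and it is drawn with probability at least $1/|\mathcal E|$. When the drawn set is monochromatic, the outgoing bit is the same for both incoming bits.

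Call the draw *good* if every block contains a stage whose drawn set is monochromatic. By a union bound, the draw fails to be good with probability at most

$$R\,e^{-\ell/|\mathcal E|}\le\frac1{4K}.$$

Condition on a good draw. The decision to exit or descend in each block no longer depends on how the block was entered. The remaining process is therefore $M_K$ under a deterministic Markov policy. By property (b), its expected peak is at least $\rho_KA_K$. Hence

$$J_h(\pi)\ge\Big(1-\frac1{4K}\Big)\rho_KA_K\ge\Big(\rho_K-\frac14\Big)A_K>\ln(K+1)\,A_K.$$

The last step uses $\rho_K-\ln(K+1)\ge1-\ln2>1/4$.

An approximation within $\ln(K+1)$ would distinguish the two cases, which proves the first claim. For the second, take $K=|\mathcal U|+|\mathcal E|$. The reduction still runs in polynomial time, and $|\mathcal S|\le K^{O(1)}$. Thus $\ln(K+1)\ge\epsilon_0\ln|\mathcal S|$ for an absolute constant $\epsilon_0>0$. ∎
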